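# Rank Minimization and Semidefinite Programming from the Sparsest Random Linear Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how sparse random measurement matrices can be in the rank minimization problem. Suppose the $m$ measurement matrices have independent Bernoulli($\rho$) entries. With $m=O(rn)$ and $m\rho\ge(1+\varepsilon)\log n$, a semidefinite program stably recovers every positive semidefinite $n\times n$ matrix of rank $r$, and a gradient method converges to it linearly. No method can do this if $m\rho\le(1-\varepsilon)\log n$. Restricted isometry can fail at these densities, and we prove a replacement that holds for an arbitrary norm.

## 1 Introduction

First-order methods can solve semidefinite programs, and the rank minimization problems that they relax, at sizes far beyond the reach of interior point methods. Once the matrix variable is factored, most of the remaining work lies in applying the constraints. The theory, however, mostly concerns dense random constraints. The $O(rn)$ Gaussian matrices that determine an $n\times n$ matrix of rank $r$ have about $rn^3$ entries, far more than the unknown matrix itself.

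Zheng and Lafferty [25] analyzed factored gradient descent for the problem

$$
\min_{X\succeq0}\ \operatorname{rank}(X)\quad\text{subject to}\quad \mathcal A(X)_i:=\langle A_i,X\rangle=b_i,\quad i=1,\dots,m, \tag{1}
$$

with Gaussian $A_i$. Their largest experimental speedups came from a different model, with independent entries

$$
(A_i)_{jk}=\begin{cases}1&\text{with probability }\rho,\\0&\text{with probability }1-\rho.\end{cases} \tag{2}
$$

They conjectured that $O(rn\log n)$ measurements suffice for their method and that the assumptions on the $A_i$ can be relaxed considerably. The Gaussian bounds have since been much improved. For model (2) with $\rho\to0$, we know of no earlier result that identifies when efficient recovery is possible.

There are two evident obstructions. The number $m$ must be at least of order $rn$, and every entry of the unknown matrix must take part in some measurement. An entry takes part in $m\rho$ measurements on average, so the second requirement forces $m\rho\gtrsim\log n$. We show that these are the only obstructions. Our contributions are as follows.

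- We prove that if $m\ge C_\varepsilon rn$ and $m\rho\ge(1+\varepsilon)\log n$, then one draw of $\mathcal A$ stably recovers all symmetric matrices of rank $r$. Nothing is assumed about coherence or condition number. For nonsymmetric matrices the threshold is $2\log n$. Both thresholds are sharp.

- We give a gradient method with clipped residuals that converges linearly under the same conditions. At the threshold, the measurement matrices have $O(n^2\log n)$ nonzero entries in total.

- We derive these results from an analogue, for sparse random matrices, of the Gaussian "escape through a mesh" estimate. It holds for every norm and loses no logarithmic factor in the lower bound.

Section 2 explains why the usual route to such results is closed, and Section 3 reviews related work. Section 4 describes the algorithm. Section 5 states the main results and outlines the proofs, which are given in full in the appendices. Section 6 discusses complexity and optimality, and Section 7 concludes.

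## 2 Semidefinite Programming and Sparse Measurements

Let $\mathcal H$ be either the space $\mathbb S^n$ of symmetric matrices or $\mathbb R^{n\times n}$. The convex relaxation of rank minimization is

$$
\min_{X\in\mathcal H}\ \|X\|_*\quad\text{subject to}\quad\mathcal A(X)=b. \tag{3}
$$

If a positive semidefinite matrix is the unique solution of (3), then it is also the unique solution of the semidefinite program that minimizes $\operatorname{tr}X$ subject to $X\succeq0$ and $\mathcal A(X)=b$.

Write $\|H\|_{(r)}$ for the sum of the $r$ largest singular values of $H$, and $X_r$ for a best rank $r$ approximation of $X$. The following fact is standard.

**Lemma 1.** *If $\|X+H\|_*\le\|X\|_*$, then $\|H\|_*\le2\|H\|_{(r)}+2\|X-X_r\|_*$.*

*Proof.* By Mirsky's inequality,

$$
\|X+H\|_*\ge\sum_j|\sigma_j(X)-\sigma_j(H)|\ge\|X\|_*-2\|X-X_r\|_*+\|H\|_*-2\|H\|_{(r)}.\qquad\square
$$

We center the measurements by subtracting them in pairs. Put

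$$
B_i=A_{2i}-A_{2i-1},\qquad M=\lfloor m/2\rfloor,\qquad p=2\rho(1-\rho),\qquad d=Mp,
$$

and $\mathcal B(H)=(\langle B_i,H\rangle)_{i\le M}$. The entries of the $B_i$ are independent. They equal $\pm1$ with probability $p/2$ each, and $0$ otherwise. Thus $\mathbb E\|\mathcal B(H)\|_2^2=d\|H\|_F^2$, where $d\approx m\rho$ for small $\rho$.

One would normally show next that $\|\mathcal B(H)\|_2^2$ is comparable to its mean for all $H$ of low rank, or at least not much smaller. Both statements are false here.

**Proposition 1.** *Fix $C_0>0$, and let $r=\lfloor n^{1/4}\rfloor$, $m=\lceil C_0rn\rceil$ and $m\rho=3\log n$. With probability tending to one, there are nonzero $H_1,H_2$ of rank at most $r$ such that*

$$
\|\mathcal B(H_1)\|_2^2\ge r\|H_1\|_F^2,\qquad\|\mathcal B(H_2)\|_2^2\le\frac{d^4}{r}\|H_2\|_F^2 .
$$

Since $d\asymp\log n$, restricted isometry fails on both sides by a power of $n$.

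## 3 Related Work

Recht, Fazel and Parrilo [19] proved recovery by (3) under restricted isometry, which Candès and Plan [4] established for $O(rn)$ dense measurements. For factored gradient methods, the bound of [25] was improved by Tu et al. [23], by Stöger and Zhu [20] and, with preconditioning, by Li and Huang [12].

Mendelson's small-ball method [15] allows heavier tails. Kabanava et al. [11] use it to treat independent entries with bounded fourth moments, and McRae [14] obtains landscape results under a moment condition. Oymak and Tropp [17] prove universality of the phase transition. These results deteriorate with the normalized moments of the entries. In our setting the normalized fourth moment is $1/p$, which can be of order $rn/\log n$.

For sparse vectors, Berinde et al. [2] showed that expander graphs replace restricted isometry by an isometry in $\ell_1$. We borrow their way of counting collisions, but a low rank matrix need not have small support, so expansion alone is not enough. The matrix $H_2$ above follows the tree construction of Guruswami, Manohar and Mosheiff [9]. Bourgain, Dirksen and Nelson [3] give Euclidean embeddings of general sets by sparse matrices, up to polylogarithmic factors, and Tropp [22] proves lower bounds on a fixed subspace. By Proposition 1, no Euclidean embedding theorem reaches our threshold.

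Other sparse designs give different guarantees. The sketches of Clarkson and Woodruff [6] succeed for each fixed matrix, rather than for all matrices at once. Forbes and Shpilka [7] recover all rank $r$ matrices by algebraic decoding from $O(rn)$ exact measurements, with order $rn^2$ nonzero entries in total. Matrix completion recovers a fixed matrix of coherence $\mu$ from $O(\mu rn\log n)$ entries [10, 24].

Our general estimate is modeled on those of Pajor and Tomczak-Jaegermann [18] and Gordon [8]. Its proof applies Talagrand's convex distance inequality [21] block by block, in the spirit of Marton's coupling [13]. Given that estimate, our convergence proofs adapt known arguments for projected gradient methods [16] and for subgradient methods on sharp objectives [5].

## 4 A Gradient Descent Algorithm for Sparse Measurements

The matrices in Proposition 1 have either one very large measurement or one very large entry. This suggests a norm that limits the influence of any single coordinate. For real $k\ge1$, define

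$$
\|v\|_{[k]}=\max\{\langle y,v\rangle:\ \|y\|_\infty\le1,\ \|y\|_2^2\le k\}. \tag{4}
$$

This is the classical $K$-functional between $\ell_1$ and $\ell_2$. A maximizer is found by rescaling $v$ and clipping its coordinates to $[-1,1]$. We apply the norm to matrices entrywise. It satisfies

$$
\|v\|_2\le\|v\|_{[k]}\le\sqrt k\,\|v\|_2,\qquad\|H\|_{(r)}\le\sqrt{r/k}\,\|H\|_{[k]}\quad\text{for }k\le r. \tag{5}
$$

The last inequality holds because a partial isometry of rank $r$ has entries in $[-1,1]$ and squared Frobenius norm $r$.

Let $\ell(H)=d^{-1}\|\mathcal B(H)\|_{[kd]}$, and suppose $b=\mathcal A(X^\star)$ with $X^\star\succeq0$. Our objective is $F(X)=\ell(X-X^\star)$, which can be computed from the data. If $y$ is a maximizer in the definition of $\|\mathcal B(X-X^\star)\|_{[kd]}$, then a subgradient of $F$ on $\mathbb S^n$ is

$$
G(X)=\frac1{2d}\sum_iy_i(B_i+B_i^\top).
$$

The algorithm uses $\operatorname{tr}X^\star$, which costs one more measurement, by the identity matrix. Let $\Pi$ be the Euclidean projection onto $\{X\succeq0:\operatorname{tr}X\le\operatorname{tr}X^\star\}$.

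> **Algorithm 1: Clipped gradient descent for rank minimization**
>
> **input:** $\{A_i,b_i\}_{i=1}^m$, $r$, $\operatorname{tr}X^\star$, and parameters $k,\Lambda,T$
>
> **initialization**
>
> - Set $X^0=0$, and $X^{t+1}=\Pi\big(X^t-\frac{F(X^t)}{8\Lambda^2}G(X^t)\big)$ for $t<T$.
> - Choose $Z^0\in\mathbb R^{n\times r}$ with $Z^0Z^{0\top}=(X^T)_r$.
>
> **repeat** for $t=0,1,\dots$
>
> - Set $X=Z^tZ^{t\top}$, and stop if $F(X)=0$.
> - Set $Z^{t+1}=Z^t-\dfrac{F(X)}{4\|G(X)Z^t\|_F^2}\,G(X)Z^t$.
>
> **output:** $Z^tZ^{t\top}$

## 5 Convergence Analysis

Set $\alpha=1$ if $\mathcal H=\mathbb S^n$, and $\alpha=2$ if $\mathcal H=\mathbb R^{n\times n}$. Our main result is the following.

**Theorem 1.** *For each $\varepsilon\in(0,1]$ there are constants $C_0,C$ with the following property. Let the $A_i$ follow model (2) with $\rho\le1/2$, let $1\le r\le n$, and suppose that*

$$
m\ge C_0rn,\qquad m\rho\ge(\alpha+\varepsilon)\log n. \tag{6}
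$$

*With probability at least $1-Cn^{-\varepsilon/4}$, all $X,\hat X\in\mathcal H$ with $\|\hat X\|_*\le\|X\|_*$ satisfy*

$$
\|\hat X-X\|_*\le3\|X-X_r\|_*+C\sqrt{\frac r{m\rho}}\;\|\mathcal A(\hat X)-\mathcal A(X)\|_2. \tag{7}
$$

*In particular, every $X^\star\in\mathcal H$ of rank at most $r$ is the unique solution of (3) with $b=\mathcal A(X^\star)$. If $X^\star\succeq0$, it is also the unique solution of (1).*

If $b$ contains noise of norm at most $\eta$, relax the constraint in (3) to $\|\mathcal A(X)-b\|_2\le\eta$. The last term of (7) is then $O(\eta\sqrt{r/(m\rho)})$, as it is for dense Gaussian entries of variance $\rho$.

For $X^\star=Z^\star Z^{\star\top}$ of rank $r$, let $\sigma_1\ge\dots\ge\sigma_r$ be its nonzero eigenvalues and $\kappa=\sigma_1/\sigma_r$. Let $\operatorname{dist}(Z,Z^\star)$ be the minimum of $\|Z-Z^\star U\|_F$ over orthogonal $U$.

**Theorem 2.** *There are constants $c,C_1,C_2$, depending only on $\varepsilon$, with the following property. Assume the hypotheses of Theorem 1 with $\alpha=1$, and set*

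$$
k=\max\{1,\ C_1r\log n/d^2\},\qquad\Lambda=C_2\sqrt{k\log m}. \tag{8}
$$

*With probability at least $1-Cn^{-\varepsilon/4}$, for every $X^\star\succeq0$ of rank $r$, Algorithm 1 satisfies*

$$
\|X^t-X^\star\|_F^2\le\Big(1-\frac{c^2}{25\Lambda^2}\Big)^t\|X^\star\|_F^2 . \tag{9}
$$

*If $T\ge50c^{-2}\Lambda^2\log(14\kappa\sqrt r\,\Lambda/c)$, then also*

$$
\operatorname{dist}(Z^t,Z^\star)^2\le\Big(1-\frac{c^2}{600\kappa\Lambda^2}\Big)^t\sigma_r. \tag{10}
$$

The proof has three steps. The first identifies a deterministic condition that takes the place of restricted isometry.

**Definition 1.** Let $1\le k\le r$, $0<c\le1$ and $\Lambda\ge\sqrt k$. The *regularity condition* $RC(k,c,\Lambda)$ holds if, for all $H\in\mathcal H$,

$$
c\|H\|_{[k]}-\frac c{10}\sqrt{\frac kr}\,\|H\|_*\ \le\ \ell(H)\ \le\ \Lambda\|H\|_F+\frac c{10}\sqrt{\frac kr}\,\|H\|_* .
$$

**Theorem 3.** *Suppose $RC(k,c,\Lambda)$ holds. Then so do (7), with a constant depending only on $c$, and (9). For $T$ as in Theorem 2, so does (10).*

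The second step is the main one, and it does not involve matrix structure. Let $B$ be an $M\times N$ matrix with independent entries, equal to $\pm1$ with probability $p/2$ each and to $0$ otherwise. Put $d=Mp$, and let $\deg(e)$ count the nonzero entries in column $e$. We call $x\in\mathbb R^N$ *$a$-covered* if

$$
\sum_{e\in S}\deg(e)\ge ad|S|\quad\text{for every set }S=\{e:|x_e|>t\},\ t\ge0.
$$

If every column has degree at least $ad$, then every vector is $a$-covered.

Let $\|\cdot\|_K$ be any norm on $\mathbb R^N$, with dual norm $\|\cdot\|_{K^\circ}$. Let $\beta_1,\beta_2,\dots$ be independent copies of a row of $B$. Define the *sparse width*

$$
W(q)=\sup\Big\{\mathbb E\Big\|\sum_iy_i\beta_i\Big\|_{K^\circ}:\ y\text{ finitely supported},\ \|y\|_\infty\le1,\ \|y\|_2^2\le q\Big\}.
$$

The supremum is outside the expectation, so $W$ only involves vectors with independent coordinates.

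**Theorem 4.** *For each $a\in(0,1)$ there are $c,C>0$ with the following property. Suppose $N\ge8$, $d\ge\frac12\log N$ and $1\le k\le1/p$. With probability at least $1-C/N-e^{-cM}$,*

$$
\|Bx\|_{[kd]}\ge cd\|x\|_{[k]}-CW(kd)\|x\|_K\quad\text{for all $a$-covered }x, \tag{11}
$$

$$
\|Bx\|_{[kd]}\le Cd\sqrt{k\log(MN)}\,\|x\|_2+CW(kd)\|x\|_K\quad\text{for all }x. \tag{12}
$$

The difficulty in (11) is that the many small coordinates of $x$ might cancel its large coordinates in the few rows where the large ones appear. These rows depend on $x$, and there are about $\log N$ scales of large coordinates. Treating the scales separately would cost a logarithm in $m$. We show instead that a small correction at each scale makes all the selected rows together behave like fresh ones. The corrections are then absorbed using expansion.

The last step estimates the width for the nuclear norm.

**Lemma 2.** *If $N=n^2$ and $\|\cdot\|_K$ is the nuclear norm, then $W(q)\le C(\sqrt{npq}+\sqrt{\log n})$ for a universal constant $C$.*

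**Theorem 5.** *Under the hypotheses of Theorem 1, $RC(k,c,\Lambda)$ holds with the parameters (8) and some $c=c(\varepsilon)$, with probability at least $1-Cn^{-\varepsilon/4}$.*

Theorems 1 and 2 follow from Theorems 3 and 5.

## 6 Complexity

### 6.1 Computational Complexity

A factored step of Algorithm 1 costs $O(m\rho n^2+n^2r+m\log m)$ operations. At the threshold this is $O(n^2(r+\log n))$, compared with order $rn^3$ for dense measurements. An initialization step also requires an eigendecomposition. If $m$ is polynomial in $n$, then $\Lambda^2=O(r+\log n)$ at every admissible density, and $\Lambda^2=O(\log n)$ once $m\rho\ge\sqrt{r\log n}$.

| Measurements | Number | Total nonzeros | Matrices recovered |
|---|---|---|---|
| Dense Gaussian [4] | $O(rn)$ | $O(rn^3)$ | all, stably |
| Algebraic [7] | $O(rn)$ | $O(rn^2)$ | all, from exact data |
| Single entries [10, 24] | $O(\mu rn\log n)$ | $O(\mu rn\log n)$ | a fixed one of coherence $\mu$ |
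| Sparse Bernoulli (Theorem 1) | $O(rn)$ | $O(n^2\log n)$ | all, stably |

### 6.2 Sample Complexity

Both conditions in (6) are needed by every method. The positive semidefinite matrices of rank $r$ form a manifold of dimension $rn-r(r-1)/2\ge rn/2$. An injective linear map on it therefore needs $m\ge rn/2$.

Now suppose that $m\ge n/2$ and $m\rho\le(1-\varepsilon)\log n$. A given position vanishes in all the $A_i$ with probability $(1-\rho)^m\ge(1-o(1))n^{\varepsilon-1}$, independently of the other positions. With probability tending to one, this happens at some diagonal position. Changing the entry of a diagonal matrix at that position then leaves all measurements unchanged. For nonsymmetric matrices, the same argument over all $n^2$ positions gives failure when $m\rho\le(2-\varepsilon)\log n$.

Finally, any linear map that separates the positive semidefinite matrices of rank one must distinguish $(e_j+e_k)(e_j+e_k)^\top$ from $(e_j-e_k)(e_j-e_k)^\top$. It therefore has at least $\binom n2$ nonzero coefficients. Our total is within a factor $O(\log n)$ of the best possible for any design.

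## 7 Conclusion

Sparse Bernoulli measurements recover all low rank matrices from the optimal order of measurements, essentially as soon as they touch every entry. This establishes, for the semidefinite program and for a clipped gradient method, the weakening of assumptions that Zheng and Lafferty anticipated.

Three questions remain. We have not proved that their unclipped iteration with a single spectral initialization step succeeds at the threshold. We also do not treat a fixed incoherent matrix below the threshold, which is the setting of their experiment, where $m\rho=4.2$ and $\log n\approx6.4$. Lastly, a design with dependent entries might reduce the number of nonzeros to $O(n^2)$.

## Appendix A. Proof of Proposition 1

Here $p\asymp n^{-5/4}\log n$. Each of the events below has probability tending to one.

Take $r$ disjoint diagonal blocks of side $\lfloor n/r\rfloor$. The matrix $B_1$ has a nonzero entry in each of them. Let $H_1$ keep one such entry from each block. Then $\|H_1\|_F^2=r$ and $\langle B_1,H_1\rangle=r$, which proves the first claim.

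Let $I=\{i:(B_i)_{11}\ne0\}$, so that $|I|\le8d$, and put $s=\lfloor(r-1)/(8d)\rfloor$. Since $pn^2\gg r$ and $pd\to0$, each $B_i$ with $i\in I$ has $s$ nonzero positions, other than $(1,1)$, at which the other matrices indexed by $I$ vanish. Let $B_i'$ be its restriction to the first $s$ such positions, and set

$$
H_2=e_1e_1^\top-\frac1s\sum_{i\in I}(B_i)_{11}B_i'.
$$

This matrix has at most $r$ nonzero entries, $\|H_2\|_F\ge1$, and $\langle B_i,H_2\rangle=0$ for $i\in I$. Given $I$ and the matrices it indexes, the other measurements have expected squared norm at most $d|I|/s=O(d^3/r)$. Markov's inequality gives the second claim. $\square$

## Appendix B. Ingredients

Write $B=\chi\circ s$, the entrywise product of a Bernoulli($p$) matrix $\chi$ and an independent matrix $s$ of uniform signs.

We use Talagrand's inequality [21] in the following form. If $\xi$ has independent coordinates in $[-1,1]$ and $\mathcal K$ is closed and convex, then

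$$
\mathbb P(\xi\in\mathcal K)\;\mathbb P\big(\operatorname{dist}(\xi,\mathcal K)>4\sqrt z\big)\le e^{-z}\quad\text{for all }z>0. \tag{13}
$$

We also use a monotonicity property. If $g$ is convex and $\xi$ has independent symmetric coordinates, then $w\mapsto\mathbb Eg(w\circ\xi)$ is convex and even in each coordinate. It is therefore nondecreasing in each $|w_j|$.

The first lemma corrects a sparse vector without enlarging its support.

**Lemma 3.** *Let $\xi=\chi\circ s\in\mathbb R^J$ have independent coordinates distributed like the entries of $B$. Let $g\ge0$ be convex and $L\ge1$. There is a function $\tilde\xi$ of $(\chi,s)$ that always satisfies*

$$
|\tilde\xi_j|\le|\xi_j|\ \text{ for all }j,\qquad g(\tilde\xi)\le(1+1/L)^2\,\mathbb Eg(\xi),
$$

*and for which $\mathbb P(\|\xi-\tilde\xi\|_2^2>64z)\le2(L+1)e^{-z}$ for all $z>0$.*

*Proof.* Put $\bar g(w)=\mathbb E_sg(w\circ s)$. Let $w$ be the point nearest to $\chi$ in

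$$
\mathcal K_1=\{w\in[0,1]^J:\bar g(w)\le(1+1/L)\mathbb Eg(\xi)\}.
$$

By monotonicity, the coordinatewise minimum of $w$ and $\chi$ also lies in $\mathcal K_1$. It is no farther from $\chi$, so $w\le\chi$. Let $\tilde s$ be the point nearest to $s$ in

$$
\mathcal K_2=\{u\in[-1,1]^J:g(w\circ u)\le(1+1/L)\bar g(w)\},
$$

and set $\tilde\xi=w\circ\tilde s$. The two deterministic claims follow.

Both sets are convex. By Markov's inequality, $\mathbb P(\chi\in\mathcal K_1)$ and $\mathbb P(s\in\mathcal K_2\mid\chi)$ are at least $1/(L+1)$. Since $\|\xi-\tilde\xi\|_2\le\|\chi-w\|_2+\|s-\tilde s\|_2$, two applications of (13) finish the proof. $\square$

We apply this lemma to blocks of $B$ chosen one after another.

**Definition 2.** A *selection scheme* with $L$ levels and branching $Q$ is a finite set of labels $\omega=(\omega_0,\dots,\omega_{L-1})$ with at most $Q^{2^l}$ distinct prefixes $(\omega_0,\dots,\omega_l)$ for each $l$. Each label carries the following data.

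1. Numbers $t_0,\dots,t_{L-1}\in[0,1]$ and nonnegative integers $q_0,\dots,q_{L-1}$, all determined by $\omega_0$.
2. Blocks $J_l=I_l\times E_l\subseteq[M]\times[N]$ and weights $(y_i)_{i\in I_l}$, determined by $B$ and $(\omega_0,\dots,\omega_l)$. The sets $I_l$ are disjoint, $|I_l|\le q_l$, and $|y_i|\le t_l$ on $I_l$.

For each fixed label and each $l$, we require that $(\chi,s)$ on $J_l$ has its original product law, conditionally on $J_0,\dots,J_l$, their weights, and the values of $(\chi,s)$ on $J_0\cup\dots\cup J_{l-1}$.

Let $\mathbf u_e$ denote the standard basis vectors of $\mathbb R^N$.

**Lemma 4.** *Suppose $Q\ge2(L+1)$. With probability at least $1-2/Q$, for every label there is an array $\tilde B$ on $\bigcup_lJ_l$ such that*

$$
|\tilde B_{ie}|\le|B_{ie}|,\qquad\sum_{(i,e)\in J_l}(B_{ie}-\tilde B_{ie})^2\le192\cdot2^l\log Q\quad\text{for all }l, \tag{14}
$$

$$
\Big\|\sum_l\sum_{(i,e)\in J_l}y_i\tilde B_{ie}\mathbf u_e\Big\|_{K^\circ}\le8\,W\Big(\sum_lq_lt_l^2\Big). \tag{15}
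$$

*Proof.* Fix a label. Let $\Xi_l$ be $t_l$ times a sum of $q_l$ fresh independent rows. We construct $\tilde B$ one level at a time. Write $v_l=\sum_{J_l}y_i\tilde B_{ie}\mathbf u_e$ and

$$
P_l=\mathbb E_\Xi\|v_0+\dots+v_{l-1}+\Xi_l+\dots+\Xi_{L-1}\|_{K^\circ}.
$$

Then $P_0\le W(\sum_lq_lt_l^2)$, and $P_L$ is the left side of (15).

At level $l$, condition as in Definition 2 and consider the convex function

$$
g(\xi)=\mathbb E_\Xi\Big\|v_0+\dots+v_{l-1}+\sum_{(i,e)\in J_l}y_i\xi_{ie}\mathbf u_e+\Xi_{l+1}+\dots+\Xi_{L-1}\Big\|_{K^\circ}.
$$

Take $\xi=B|_{J_l}$. Raising each coefficient to $t_l$, including the zero coefficients of missing rows and columns, turns the middle sum into a copy of $\Xi_l$. Hence $\mathbb Eg(\xi)\le P_l$ by monotonicity.

Define $\tilde B$ on $J_l$ by Lemma 3. Then $P_{l+1}\le(1+1/L)^2P_l$. Since $(1+1/L)^{2L}<8$, this proves (15).

The later levels enter $g$ only through the numbers $t_j$ and $q_j$, which $\omega_0$ fixes. Thus $\tilde B$ on $J_l$ depends on the label only through its prefix $(\omega_0,\dots,\omega_l)$. Take $z=3\cdot2^l\log Q$ in Lemma 3 and apply a union bound over prefixes. Then (14) fails for some label with probability at most

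$$
\sum_lQ^{2^l}\cdot Q\cdot Q^{-3\cdot2^l}\le2/Q.\qquad\square
$$

For a set $S$ of columns, let $n_i(S)$ count the nonzero entries of row $i$ in $S$. The number of *collisions* in $S$ is $\operatorname{col}(S)=\sum_i(n_i(S)-1)_+$.

**Lemma 5.** *Let $\gamma\in(0,1)$ and $\nu=\frac12e^{-7/\gamma}$. If $d\ge\frac12\log N$, then with probability at least $1-3/N^2$ both of the following hold.*

**A1.** *Every column has $\deg(e)\le8d$.*

**A2.** *Every set $S$ with $|S|\le2\nu/p$ has $\operatorname{col}(S)\le\gamma d|S|$.*

*Proof.* Chernoff's bound gives $\mathbb P(\deg(e)>8d)\le e^{-8d}\le N^{-4}$.

For **A2**, let $|S|=j$ and $\theta=7/\gamma$, so that $jpe^\theta\le1$. Then

$$
\mathbb Ee^{\theta(n_i(S)-1)_+}\le1+\sum_{h\ge2}\frac{(jp)^he^{\theta(h-1)}}{h!}\le1+jp.
$$

The rows are independent, so $\mathbb P(\operatorname{col}(S)>\gamma dj)\le e^{dj-7dj}\le N^{-3j}$. There are at most $N^j$ sets of size $j$, and a union bound finishes the proof. $\square$

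## Appendix C. Recovery and Linear Convergence

This appendix proves Theorem 3.

### C.1 Stable recovery

By (5), $\ell(H)\le\sqrt{k/d}\,\|\mathcal B(H)\|_2\le\sqrt{2k/d}\,\|\mathcal A(H)\|_2$. Together with (5), the lower bound in $RC$ then gives

$$
\|H\|_{(r)}\le\frac1{10}\|H\|_*+\frac1c\sqrt{\frac{2r}d}\,\|\mathcal A(H)\|_2 .
$$

Substituting this into Lemma 1 and using $d\ge m\rho/4$ proves (7).

### C.2 Initialization

By $RC$ and (5),

$$
\|H\|_*\le2\|H\|_{(r)}\quad\Longrightarrow\quad\ell(H)\ge\tfrac45c\|H\|_{[k]}\ge\tfrac45c\|H\|_F. \tag{16}
$$

Let $H=X^t-X^\star$, $H^+=X^{t+1}-X^\star$ and $D=H^+-H$. By Lemma 1, both $H$ and $H^+$ satisfy the hypothesis of (16). Therefore

$$
\|D\|_*\le2\|H\|_{(r)}+2\|H^+\|_{(r)}\le4\sqrt{r/k}\,\|H\|_{[k]}+2\sqrt r\,\|D\|_F .
$$

The upper bound in $RC$ and (16) now give

$$
\ell(D)\le2\Lambda\|D\|_F+\tfrac25c\|H\|_{[k]}\le2\Lambda\|D\|_F+\tfrac12\ell(H).
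$$

Write $G=G(X^t)$ and $\mu=\ell(H)/(8\Lambda^2)$. We have $\langle G,H\rangle=\ell(H)$, and $|\langle G,V\rangle|\le\ell(V)$ for every symmetric $V$. The optimality condition for the projection, tested at $X^\star$, reads $\langle D+\mu G,H^+\rangle\le0$. Hence

$$
\begin{aligned}
\|H^+\|_F^2&=\|H\|_F^2-\|D\|_F^2+2\langle D,H^+\rangle\\
&\le\|H\|_F^2-\|D\|_F^2-2\mu\ell(H)+2\mu\ell(D)\\
&\le\|H\|_F^2-\mu\ell(H)+4\mu^2\Lambda^2\\
&=\|H\|_F^2-\frac{\ell(H)^2}{16\Lambda^2}.
\end{aligned}
$$

With (16), this proves (9).

We will use the inequality of Tu et al. [23, Lemma 5.4], which holds for all $Z\in\mathbb R^{n\times r}$:

$$
\|ZZ^\top-X^\star\|_F^2\ge2(\sqrt2-1)\,\sigma_r\operatorname{dist}(Z,Z^\star)^2. \tag{17}
$$

Since $\|X^\star\|_F\le\sqrt r\,\sigma_1$, the choice of $T$ gives $\|X^T-X^\star\|_F\le c\sigma_r/(14\Lambda)$. Truncation to rank $r$ at most doubles this error. By (17), $\operatorname{dist}(Z^0,Z^\star)\le c\sqrt{\sigma_r}/(6\Lambda)$.

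### C.3 Factored steps

Suppose $\operatorname{dist}(Z,Z^\star)\le c\sqrt{\sigma_r}/(6\Lambda)$. Let $\bar Z$ be the nearest matrix of the form $Z^\star U$. Put $\Delta=Z-\bar Z$, $H=ZZ^\top-X^\star$ and $G=G(ZZ^\top)$, and assume $H\ne0$.

Since $H$ has rank at most $2r$, (16) and (17) give $\ell(H)\ge0.7c\sqrt{\sigma_r}\|\Delta\|_F$. By $RC$, every symmetric $V$ of rank at most $2r$ has $\ell(V)\le2\Lambda\|V\|_F$. Consequently $\|GZ\|_F\le2\Lambda\|Z\|\le4\Lambda\sqrt{\sigma_1}$.

The identity $Z\Delta^\top+\Delta Z^\top=H+\Delta\Delta^\top$ gives

$$
\langle GZ,\Delta\rangle\ge\tfrac12\big(\ell(H)-2\Lambda\|\Delta\|_F^2\big)\ge\tfrac14\ell(H).
$$

The next iterate $Z^+$ therefore satisfies

$$
\|Z^+-\bar Z\|_F^2\le\|\Delta\|_F^2-\frac{\ell(H)^2}{16\|GZ\|_F^2}\le\Big(1-\frac{c^2}{600\kappa\Lambda^2}\Big)\|\Delta\|_F^2 .
$$

Induction proves (10). $\square$

## Appendix D. Regularity Condition

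This appendix proves Theorem 4. Write $W=W(kd)$. Rescaling the weights shows that $W(16kd)\le4W$. The constant $\gamma$ will be fixed in D.2 in terms of $a$ alone, and $\nu$ is as in Lemma 5.

Let $\psi(t)=\min(t^2,|t|)$. The claim (11) and the property of being $a$-covered are invariant under scaling. We may therefore assume that

$$
\sum_e\psi(x_e)=k. \tag{18}
$$

Splitting $x$ according to whether $|x_e|>1$ shows that $\|x\|_{[k]}\le2k$. It is then enough to prove

$$
\|Bx\|_{[kd]}\ge cdk-CW\|x\|_K. \tag{19}
$$

Define the sets of small and large coordinates by

$$
U=\{e:\psi(x_e)\le kp/\nu\},\qquad S=\{e:\psi(x_e)>\max(kp/\nu,\ 1/(4N))\}.
$$

The remaining coordinates contribute at most $1/4\le k/4$ to (18). So either $U$ contributes at least $k/2$, or $S$ contributes at least $k/4$.

### D.1 Lower bound when small coordinates dominate

Suppose $U$ contributes at least $k/2$. Here the small-ball method [15] applies.

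Since $kp\le1$, each $e\in U$ has $|x_e|\le1/\nu$, and hence $x_e^2\le kp/\nu^2$. Let $\zeta=\sum_{e\in U}B_{ie}x_e$ and $v=\mathbb E\zeta^2$. Then $v\ge kp/2$ and

$$
\mathbb E\zeta^4\le3v^2+vkp/\nu^2\le5v^2/\nu^2.
$$

Put $u=\sqrt{kp}/2$. The Paley–Zygmund inequality gives $\mathbb P(|\zeta|\ge u)\ge\nu^2/20$. The variable $\zeta$ is symmetric and independent of the rest of the row, so $\mathbb P(|(Bx)_i|\ge u)\ge\nu^2/40$. Thus

$$
\Phi(x)=\sum_i\min(|(Bx)_i|,u)\quad\text{satisfies}\quad\mathbb E\Phi(x)\ge Mu\nu^2/40.
$$

Let $R=dk\nu^2/(640W)$, and consider all $x$ in the present case with $\|x\|_K\le R$. Symmetrization and contraction give

$$
\mathbb E\sup_x\big(\mathbb E\Phi(x)-\Phi(x)\big)\le2R\,\mathbb E\Big\|\sum_{i\le M}\beta_i\Big\|_{K^\circ}\le\frac{2RW}{\sqrt{kp}}.
$$

The last step uses the weights $y_1=\dots=y_M=\sqrt{kp}$, which are admissible for $W$.

Changing one row changes the supremum by at most $u$. By the bounded differences inequality, with probability at least $1-e^{-cM}$ the supremum exceeds its mean by at most $Mu\nu^2/80$. On that event, all these $x$ satisfy

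$$
\|Bx\|_{[kd]}\ge\sqrt{kp}\,\|Bx\|_1\ge\sqrt{kp}\,\Phi(x)\ge\frac{dk\nu^2}{160}-2RW=\frac{dk\nu^2}{320}.
$$

This proves (19) with $c=\nu^2/320$ and $C=2$ when $\|x\|_K\le R$. When $\|x\|_K>R$, the right side of (19) is negative.

### D.2 Lower bound when large coordinates dominate

Suppose $S$ contributes at least $k/4$, and work on the events **A1** and **A2**. By (18), $|S|\le\nu/p$.

Order all coordinates as $e_1,e_2,\dots$ by decreasing $|x_e|$, so that $S$ is an initial segment. Let $L=\lfloor\log_2N\rfloor+1$. For $0\le l<L$, put

$$
S_l=\{e_j\in S:2^l\le j<2^{l+1}\},\qquad S_{\le l}=S_0\cup\dots\cup S_l.
$$

For $e\in S$, let $w_e$ have the sign of $x_e$, and let $|w_e|$ be the largest power of two not exceeding $\min(|x_e|,1)$. Then

$$
\tfrac12\psi(x_e)\le w_ex_e\le\psi(x_e),\qquad w_e^2\le\psi(x_e),\qquad\frac1{4\sqrt N}\le|w_e|\le1.
$$

Let $t_l$ and $\psi_l$ be the maxima of $|w_e|$ and $\psi(x_e)$ over $S_l$, both zero if $S_l$ is empty. Because the coordinates are ordered, (18) gives

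$$
\sum_l2^lt_l^2\le\sum_l2^l\psi_l\le2k. \tag{20}
$$

**The test vector.** Let $I_l$ consist of the rows $i$ that have exactly one nonzero entry in $S_{\le l}$, with that entry in a column $e(i)\in S_l$. These sets are disjoint. Set $y_i=B_{i,e(i)}w_{e(i)}$ on their union, and $y_i=0$ elsewhere.

We have $\|y\|_\infty\le1$, and $\|y\|_2^2\le8dk$ by **A1**. Therefore $\|Bx\|_{[kd]}\ge\langle y,Bx\rangle/\sqrt8$.

Let $J_l=I_l\times([N]\setminus S_{\le l})$, and let $h(e)$ count the rows with $e(i)=e$. Then

$$
\langle y,Bx\rangle=\sum_{e\in S}h(e)w_ex_e+\sum_l\sum_{(i,e)\in J_l}y_iB_{ie}x_e. \tag{21}
$$

**The first sum.** A nonzero entry in a column of $S_l$ is missed by $h$ only if its row has at least two nonzero entries in $S_{\le l}$. By **A2**,

$$
\sum_{e\in S_l}(\deg(e)-h(e))\le2\operatorname{col}(S_{\le l})\le4\gamma d\,2^l.
$$

Since $x$ is $a$-covered, integrating over level sets gives $\sum_{e\in S}\deg(e)\psi(x_e)\ge adk/4$. Combining these facts with (20),

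$$
\sum_{e\in S}h(e)w_ex_e\ge adk/8-8\gamma dk. \tag{22}
$$

**The selection scheme.** Let $\omega_l$ list the pairs $(e,w_e)$ for $e\in S_l$, and let $\omega_0$ also record the whole sequence $(t_l)$. Take $q_l=\lfloor8d2^l\rfloor$.

The sequence $(t_l)$ is nonincreasing, has $O(\log N)$ terms, and takes values in a fixed set of size $O(\log N)$. There are therefore only $N^{O(1)}$ such sequences. Each pair $(e,w_e)$ also has $N^{O(1)}$ possible values. So the labels arising from all $x$ have branching $Q=N^{O(1)}$, and we may take $Q\ge\max\{N,2(L+1)\}$.

On **A1** we have $|I_l|\le q_l$. Off that event, we keep only the first $q_l$ rows of $I_l$.

For a fixed label, the columns of $B$ in $S_{\le l}$ determine $J_0,\dots,J_l$ and their weights. The block $J_l$ avoids those columns, and it avoids the rows of the earlier blocks. It therefore has the conditional law required in Definition 2.

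Lemma 4 now supplies $\tilde B$ for all labels at once. By (20), $\sum_lq_lt_l^2\le16dk$, so (15) gives

$$
\Big|\sum_l\sum_{(i,e)\in J_l}y_i\tilde B_{ie}x_e\Big|\le32W\|x\|_K. \tag{23}
$$

**The correction.** Let $\lambda(e)$ count the nonzero entries of column $e$ that lie in $\bigcup_lJ_l$. Each of these shares its row with a nonzero entry in an earlier column belonging to $S$. For $j\le|S|$ it follows that

$$
\lambda(e_1)+\dots+\lambda(e_j)\le\operatorname{col}(\{e_1,\dots,e_j\})\le\gamma dj.
$$

For $j>|S|$, divide $\{e_1,\dots,e_j\}\setminus S$ into at most $j/|S|$ groups $S'$, each of size at most $|S|$. A group contributes at most $\operatorname{col}(S\cup S')\le2\gamma d|S|$. Thus $\lambda(e_1)+\dots+\lambda(e_j)\le3\gamma dj$ for every $j$. Summation by parts gives

$$
\sum_e\lambda(e)\psi(x_e)\le3\gamma dk. \tag{24}
$$

We now bound $\sum_l\sum_{J_l}y_i(B_{ie}-\tilde B_{ie})x_e$ in absolute value. By (14), $|B_{ie}-\tilde B_{ie}|\le2|B_{ie}|$. So by (24), the coordinates with $|x_e|>1$ contribute at most $6\gamma dk$.

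For the other coordinates, let $V_l=\sum_{J_l}|B_{ie}|\psi(x_e)$. By (24), $\sum_lV_l\le3\gamma dk$. Two applications of the Cauchy–Schwarz inequality, with (14) and (20), bound their contribution by

$$
\sum_lt_l\sqrt{192\cdot2^l\log Q}\,\sqrt{V_l}\le\sqrt{384k\log Q}\,\sqrt{3\gamma dk}\le C'\sqrt\gamma\,dk.
$$

Here $C'$ is universal, because $\log Q=O(\log N)=O(d)$.

Combining this with (21)–(23), we obtain

$$
\langle y,Bx\rangle\ge\big(a/8-14\gamma-C'\sqrt\gamma\big)dk-32W\|x\|_K.
$$

Choose $\gamma$ so that the first coefficient is at least $a/16$. This proves (19), and hence (11).

### D.3 Upper bound

Let $y$ attain $\|Bx\|_{[kd]}$. Order the rows by decreasing $|y_i|$. For $0\le l\le\log_2M$, let $I_l$ contain the rows whose position lies in $[2^l,2^{l+1})$. Let $t_l$ be the smallest power of two that is at least $\max(1/M,\max_{I_l}|y_i|)$. Then $t_l\le1$, and since $kd\ge1$,

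$$
\sum_l2^lt_l^2\le8kd+8\le16kd.
$$

Replace $y_i$ on $I_l$ by $\pm t_l$, with the sign of $(Bx)_i$. This does not decrease $\langle y,Bx\rangle$.

Let $\omega_l$ list the rows in $I_l$ and their signs, and let $\omega_0$ also record $(t_l)$. With $q_l=2^l$ and $J_l=I_l\times[N]$, this is a selection scheme with $Q=(MN)^{O(1)}$. Indeed, for a fixed label the blocks are deterministic and disjoint.

Apply Lemma 4. As in (23), $\tilde B$ contributes at most $32W\|x\|_K$. Put $V_l=\sum_{J_l}|B_{ie}|x_e^2$, so that $\sum_lV_l\le8d\|x\|_2^2$ by **A1**. The correction contributes at most

$$
\sum_lt_l\sqrt{192\cdot2^l\log Q}\,\sqrt{V_l}\le Cd\sqrt{k\log(MN)}\,\|x\|_2 .
$$

This proves (12). Adding the failure probabilities from Lemma 5, D.1 and the two uses of Lemma 4 completes the proof of Theorem 4. $\square$

## Appendix E. Sample Complexity

### E.1 Proof of Lemma 2

Fix admissible weights $y$ and put $v=pq$. The matrix $\Gamma=\sum_iy_i\beta_i$ has independent, identically distributed, symmetric entries $\zeta$ with $\mathbb E\zeta^2\le v$. The bound of Bandeira and van Handel [1, Corollary 3.6], applied to the symmetric dilation of $\Gamma$, gives

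$$
\mathbb E\|\Gamma\|\le C\big(\sqrt{nv}+\|\zeta\|_{L^h}\sqrt{\log n}\big),\qquad h=2\lceil3\log(2n)\rceil.
$$

Since $|y_i|\le1$, we have $\mathbb Ee^{\theta\zeta}\le\exp(v(\cosh\theta-1))$. Whenever $v(\cosh\theta-1)\le1$, it follows that $\|\zeta\|_{L^h}\le Ch/\theta$.

If $v\le n^{-1/2}$, take $\theta=\frac12\log n$. Then $\|\zeta\|_{L^h}\le C$.

If $v>n^{-1/2}$, take $\theta=\min(1,v^{-1/2})$. Then

$$
\|\zeta\|_{L^h}\sqrt{\log n}\le C\max(1,\sqrt v)\log^{3/2}n\le C'\sqrt{nv}.
$$

The lemma follows in both cases. $\square$

### E.2 Proof of Theorem 5

By enlarging $C$, we may assume that $n$ exceeds any given function of $\varepsilon$. We have $d\ge(m-1)\rho(1-\rho)$. If $\rho\le\varepsilon/20$, then (6) gives $d\ge(\alpha+\varepsilon/2)\log n$. If $\rho>\varepsilon/20$, the same bound holds because $m\ge n$. In particular, $d\ge\frac12\log N$ for $N=n^2$.

A binomial variable with mean $\mu$ falls below $a\mu$ with probability at most $\exp(-\mu(1-a\log(e/a)))$. Choose $a=a(\varepsilon)$ so that

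$$
(\alpha+\varepsilon/2)(1-a\log(e/a))\ge\alpha+\varepsilon/4.
$$

The following then holds with probability at least $1-2n^{-\varepsilon/4}$.

- If $\alpha=2$, every position has degree at least $ad$.
- If $\alpha=1$, every diagonal position has degree at least $ad$, and every pair of transposed off-diagonal positions has total degree at least $2ad$.

The level sets of a symmetric matrix are closed under transposition. So in both cases every $H\in\mathcal H$ is $a$-covered.

For large $n$, the value of $k$ in (8) satisfies $k\le r$ and $kp\le\max(p,C_1r/M)\le1$. Apply Theorem 4 with the nuclear norm, decreasing $c$ if necessary so that $c\le1$. By Lemma 2, (6) and (8),

$$
\frac{CW(kd)}d\le C''\Big(\sqrt{\frac{kn}M}+\frac{\sqrt{\log n}}d\Big)\le C''\Big(\sqrt{\frac3{C_0}}+\frac1{\sqrt{C_1}}\Big)\sqrt{\frac kr}.
$$

The constants $c$ and $C''$ depend only on $\varepsilon$. Choose $C_0$ and $C_1$ so that the right side is at most $\frac c{10}\sqrt{k/r}$. Since $\log(MN)\le3\log m$, dividing (11) and (12) by $d$ gives $RC(k,c,\Lambda)$ for a sufficiently large $C_2$. $\square$
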